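\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=28mm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\fat}[1]{#1\text{-dim}}
\newcommand{\rg}{\rho_{\G,\gamma}}

\title{Sharp Capacity Bounds Based on the Margin Natarajan Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the guaranteed risks that $\gamma$-$\Psi$-dimensions provide for margin classifiers with $C$ categories. We prove that the margin Graph dimension is at most $120\log_2 C$ times the margin Natarajan dimension at the same scale, which is optimal up to the constant. This inequality and its proof have two main consequences:
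\begin{enumerate}
\item when the margin Natarajan dimension grows like $\eps^{-p}$, the worst-case $L_2$ metric entropy and Rademacher complexity are determined up to constants, apart from a factor $O(\ln\ln C)$ in the latter at $p=2$; in particular, a logarithmic term whose necessity Guermeur left open can be removed;
\item the passage to the component function classes costs a single logarithm and almost nothing in scale; for the maximum of $k$ classes, this solves a problem of Attias and Kontorovich.
\end{enumerate}
\end{abstract}

\section{Introduction}

A guaranteed risk for a margin multi-category classifier depends on the sample size $m$, the number $C$ of categories and the margin $\gamma$. The $\gamma$-$\Psi$-dimensions \citep{Gue07} describe this dependence under very weak assumptions. Two of them play complementary parts. The margin Graph dimension controls the metric entropy directly, while the margin Natarajan dimension is easier to bound for a given classifier. \citet{Gue20} derived bounds on the metric entropy and the Rademacher complexity from the second one. They contain several logarithmic factors, and he asked whether the one that slows down the convergence in $m$ can be avoided. We show that it can, we improve the dependence on $C$ at the same time, and we prove lower bounds showing that little or no room is left.

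Section~\ref{sec:frame} fixes the notation and Section~\ref{sec:art} reviews the earlier bounds. The two dimensions are compared in Section~\ref{sec:comp}. Sections~\ref{sec:comb} and~\ref{sec:struct} contain the combinatorial and structural results. Section~\ref{sec:risk} gives the guaranteed risks, including the main result, Theorem~\ref{thm:rad}. Section~\ref{sec:concl} lists what remains open. The proofs are in the appendices.

\section{Margin Multi-category Classifiers}\label{sec:frame}

We write $[n]=\{1,\dots,n\}$. The letters $K$ and $\kappa$ stand for positive constants which may change from line to line and depend only on their subscripts. Suprema of empirical processes are assumed measurable.

\subsection{Theoretical Framework}

Let $C\geq3$ and let $P$ be a probability measure on $\mathcal Z=\mathcal X\times[C]$. Let $\G$ be a nonempty class of functions $g=(g_k)_{k\in[C]}$ from $\mathcal X$ into $[-M,M]^C$, and set $\G_k=\{g_k:g\in\G\}$. The outputs may be coupled, as they are in a support vector machine (SVM): $\G$ need not be the whole product of the $\G_k$.

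\begin{definition}[Margin functions]
For $g\in\G$, $z=(x,y)\in\mathcal Z$ and $\gamma\in(0,1]$, let
\[
\rho_g(z)=\tfrac12\Big(g_y(x)-\max_{k\neq y}g_k(x)\Big),\qquad
\rho_{g,\gamma}(z)=\min\{\max\{\rho_g(z),0\},\gamma\}.
\]
The corresponding classes are $\rho_\G$ and $\rg$. The smallest $k\neq y$ attaining the maximum is denoted by $c_g(z)$.
\end{definition}

\begin{definition}[Combinatorial dimensions]
Let $\eps>0$. A real-valued class $\F$ $\eps$-shatters $t_1,\dots,t_n$ if there is $b\in\mathbb R^n$ such that for every $S\subset[n]$, some $f\in\F$ satisfies $f(t_i)\geq b_i+\eps$ for $i\notin S$ and $f(t_i)\leq b_i-\eps$ for $i\in S$. The largest such $n$ is the fat-shattering dimension $\fat{\eps}(\F)$.

Distinct points $z_i=(x_i,y_i)$, $i\in[n]$, are $\eps$-G-shattered if there is $b\in[0,\infty)^n$ such that for every $S\subset[n]$, there are $g\in\G$ and categories $c_i\neq y_i$ with
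\begin{equation}\label{eq:shatter}
\rho_g(x_i,y_i)-b_i\geq\eps\quad(i\notin S),\qquad
\rho_g(x_i,c_i)+b_i\geq\eps\quad(i\in S).
\end{equation}
They are $\eps$-N-shattered if the $c_i$ can be chosen independently of $S$. The largest such $n$ are respectively the margin Graph dimension $d_G(\eps)$ and the margin Natarajan dimension $d_N(\eps)$ of $\rho_\G$.
\end{definition}

\begin{proposition}[After Propositions 1 and 3 in \citealp{Gue20}]\label{prop:squash}
For all $\eps>0$, $\fat{\eps}(\rg)\leq d_G(\eps)$.
\end{proposition}

\subsection{Guaranteed Risks}

Norms and inner products on $\mathbb R^n$ refer to the uniform probability on $[n]$. The packing number $\M_s(\eps,\F,n)$ is the largest number of functions of $\F$ whose restrictions to some sequence of $n$ points are at mutual $L_s$ distance at least $\eps$. A maximal packing is a cover, so $\ln\M_s$ bounds the metric entropy. The Rademacher complexity is
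\[
R_m(\F)=\E\sup_{f\in\F}\frac1m\sum_{i=1}^m\sigma_if(Z_i),
\]
where $(Z_i)\sim P^m$ and the $\sigma_i$ are independent uniform signs. It controls the risk $L(g)=P(\rho_g\leq0)$ through a standard inequality \citep[Section 7.3]{Gue20}: with probability at least $1-\delta$, for all $g\in\G$,
\begin{equation}\label{eq:risk}
L(g)\leq\frac1m\sum_{i=1}^m\Big(1-\frac{\rho_{g,\gamma}(Z_i)}{\gamma}\Big)+\frac2\gamma R_m(\rg)+\sqrt{\frac{\ln(1/\delta)}{2m}}.
\end{equation}

\section{Shortcomings of the State-of-the-Art Bounds}\label{sec:art}

\subsection{State-of-the-Art Results}

Lemmas 4, 6 and 8 in \citet{Gue20} give, for finite $d_G$ and $\eps\in(0,\gamma]$,
\begin{align}
d_G(\eps)&\leq32\log_2^2(e(C-1))\;d_N(\eps)^{1+1/(4\ln(C-1)+2)},\label{eq:oldcomp}\\
\ln\M_2(\eps,\rg,n)&\leq20\,d_G(\eps/24)\ln(5\gamma/\eps),\label{eq:oldG}\\
\ln\M_2(\eps,\rg,n)&\leq K\,d_N(\eps/28)\ln^2(C\gamma/\eps).\label{eq:oldN}
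\end{align}
Inequality \eqref{eq:oldG} is a version of the theorem of \citet{MV03}. Guermeur's concluding question is whether the second factor $\ln(1/\eps)$ in \eqref{eq:oldN} can be dropped.

On the structural side, his Lemma 9 bounds $d_G(\eps)$ by the sum of the fat-shattering dimensions of the $\G_k$, at a scale of order $\eps/\ln C$, multiplied by two logarithms. \citet{AK24} consider aggregations of $k$ classes, such as their maximum. With $D_\eps$ the sum of the $\eps$-dimensions, they obtain $KD_\eps\ln^2(2D_\eps)$ and, for classes bounded by $M$, $KD_{\kappa a\eps}\ln^{1+a}(eMk/\eps)$ for small $a>0$. They ask whether $KD_\eps\ln k$ holds. To our knowledge this has remained open, even for the maximum.

\subsection{Discussion}

Without margin, the Graph dimension is $O(\ln C)$ times the Natarajan dimension \citep{BCHL95}. The counting argument behind this result produces a set shattered with arbitrary pairs of categories. It does not apply to \eqref{eq:shatter}, where each pair must contain $y_i$.

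Alternatively, one can view the problem as one about a partial concept class \citep{AHHM21} on the pairs $(i,c)$, and approximate that class by total functions with accuracy $\eta$ of order $1/C$. The logarithm of the number of functions needed in dimension $d$ is of order $d\ln^2(1/\eta)$ in the worst case \citep{AHMW26}. This route thus leads to $\ln^2C$, and we follow a different one.

\section{From Margin Graph Dimension to Margin Natarajan Dimension}\label{sec:comp}

\begin{theorem}\label{thm:comp}
For every class $\G$ and every $\eps>0$,
\[
d_G(\eps)\leq120\log_2(C)\,d_N(\eps).
\]
For all $C\geq3$, $d\in\mathbb N^*$ and $\eps\in(0,1/2]$, there is a class with $d_N(\eps)=d$ and $d_G(\eps)\geq\lfloor\log_2(C-1)\rfloor d$.
\end{theorem}

This improves \eqref{eq:oldcomp} for every $C\geq3$. The proof assigns to each $S$ in \eqref{eq:shatter} the word formed by the categories it uses, and reads all the words at a few random positions. If $n$ is large, the diameter theorem of \citet{Kle66} forces most words to agree there with the word of a very different set. If $d_N$ is small, the net theorem for partial concept classes of \citet{BCT25} makes this unlikely. Extraction lemmas of a similar kind, with constants depending on the size of the alphabet, are known in topological dynamics \citep{KL07}. The lower bound adapts an example of \citet{DSBS11}.

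\section{Combinatorial Results}\label{sec:comb}

\begin{corollary}\label{cor:comb}
For $\eps\in(0,\gamma]$, $n\geq1$ and $a\in(0,1)$,
\begin{align}
\M_2(\eps,\rg,n)&\leq(5\gamma/\eps)^{2400\log_2(C)\,d_N(\eps/24)},\label{eq:newL2}\\
\ln\M_\infty(\eps,\rg,n)&\leq K_a\ln(C)\,d_N(\kappa a\eps)\ln^{1+a}(2n\gamma/\eps).\label{eq:newLinf}
\end{align}
\end{corollary}

The exponent in \eqref{eq:newL2} contains no logarithm of $1/\eps$, which answers Guermeur's question. Inequality \eqref{eq:newLinf} is to be compared with his bound $K d_N(\eps/4)\ln^2(Cn\gamma/\eps)$. It has a better order in $n$ and in $C$ taken separately, but it is not smaller in every joint regime.

\section{Structural Results}\label{sec:struct}

\subsection{Fat-shattering and Margin Graph Dimensions}

\begin{theorem}\label{thm:struct}
(i) For real-valued classes $\F_1,\dots,\F_k$ on a common domain and $\eps>0$,
\[
\fat{\eps}\big(\{\max_jf_j:f_j\in\F_j\}\big)\leq120\log_2(k+1)\sum_{j=1}^k\fat{\eps}(\F_j).
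\]
(ii) For $0<\eps'<\eps$,
\[
d_G(\eps)\leq\fat{\eps}(\rho_\G)\leq300\log_2\bigg(C\Big(1+\frac{M}{\eps-\eps'}\Big)^2\bigg)\sum_{k=1}^C\fat{\eps'}(\G_k).
\]
\end{theorem}

Part (i) solves the problem of \citet{AK24} for the maximum. Their Theorem 8, on affine functions, shows that the logarithm is needed. In part (ii), the two logarithms of Guermeur's Lemma 9 are added instead of multiplied, and the scale no longer depends on $C$.

\subsection{Margin Natarajan Dimension}

For polynomial dimensions, the decomposition of $d_N$ involves no logarithm.

\begin{lemma}\label{lem:poly}
Let $p,A_0>0$. If $\fat{\eps}(\G_k)\leq A_0\eps^{-p}$ for all $k$ and all $\eps>0$, then $d_N(\eps)\leq K_pCA_0\eps^{-p}$ for all $\eps>0$.
\end{lemma}

The corresponding general bounds in Lemma 10 of \citet{Gue20} are quadratic in $C$.

\section{Guaranteed Risks}\label{sec:risk}

\subsection{Bounds on the Metric Entropies}

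\begin{hypothesis}\label{hyp}
There are $A,p>0$ such that $d_N(\eps)\leq A\eps^{-p}$ for all $\eps>0$.
\end{hypothesis}

Hypothesis 1 of \citet{Gue20} implies this one with, in his notation, $p=d_{\G,\gamma}$ and $A=K_{\rho_\G}C^{d_{\G,C}}$. By Lemma~\ref{lem:poly}, one may also take $A=K_pK_{\G_0}C$. SVMs correspond to $p=2$.

\begin{theorem}\label{thm:ent}
Under Hypothesis~\ref{hyp}, for all $s\in[1,\infty)$, $\eps>0$ and $n\geq1$,
\[
\ln\M_s(\eps,\rg,n)\leq K_{p,s}\,A\ln(C)\,\eps^{-p}.
\]
If $A\geq\gamma^p$ and $\eps\leq\gamma/2$, there are a class satisfying Hypothesis~\ref{hyp} and an integer $n$ for which $\ln\M_2(\eps,\rg,n)\geq\frac1{32}A\ln(C)\,\eps^{-p}$.
\end{theorem}

The $L_2$ bound in Theorem 1 of \citet{Gue20} has $\ln^2(C\gamma/\eps)$ in place of $\ln C$.

\subsection{Comparative Study - Uniform Convergence Norm}

For the indicator margin loss, the $L_\infty$ route of \citet{Gue20} gives a confidence interval of order $\ln(Cm)\sqrt{A\gamma^{-p}/m}$. Theorem~\ref{thm:comp}, combined with a recent theorem of \citet{Zou26} that is used nowhere else in this paper, replaces $\ln(Cm)$ with $\sqrt{\ln C}$.

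\begin{corollary}\label{cor:single}
With probability at least $1-\delta$, for all $g\in\G$,
\[
L(g)\leq\frac{|\{i\in[m]:\rho_g(Z_i)<\gamma\}|}{m}+K\sqrt{\frac{d_N(\gamma/2)\ln C+\ln(2/\delta)}{m}}.
\]
\end{corollary}

\subsection{Comparative Study - $L_2$-norm}

\begin{theorem}\label{thm:rad}
Let $\tau=m\gamma^p/(A\ln C)$ and suppose that $\tau\geq1$. Set $\ell=1+\ln\tau$ and
\[
\Phi=\begin{cases}
\gamma^{1-p/2}\sqrt{A\ln(C)/m}&\text{if }p<2,\\[2pt]
\sqrt{A\,\ell\,(\ell+\ln C)/m}&\text{if }p=2,\\[2pt]
\big(A\ln(C)/m\big)^{1/p}&\text{if }p>2.
\end{cases}
\]
(i) Under Hypothesis~\ref{hyp}, for every $P$,
\[
R_m(\rg)\leq\begin{cases}K_p\,\Phi&\text{if }p\neq2,\\ K\,\big(1+\ln\min\{\ell,\ln C\}\big)\,\Phi&\text{if }p=2.\end{cases}
\]
(ii) If $A\geq\gamma^p$, there are a class satisfying Hypothesis~\ref{hyp} and a measure $P$ for which $R_m(\rg)\geq\kappa\Phi$.
\end{theorem}

Substituting (i) into \eqref{eq:risk} gives the guaranteed risk. The table compares the orders of magnitude for fixed $\gamma$ and $A\geq\gamma^p$.

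\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
&Theorem 3 in \citet{Gue20}&Theorem~\ref{thm:rad}\\\hline
$p<2$&$\sqrt{A/m}\,\ln C$&$\sqrt{A/m}\,\sqrt{\ln C}$\\
$p=2$&$\sqrt{A/m}\,\ln(m)\ln(Cm)$&$\sqrt{A/m}\,\sqrt{\ln(m)\ln(Cm)}\,\ln\ln C$\\
$p>2$&$\sqrt A\,m^{-1/p}(\ln m)^{1/p-1/2}\ln(Cm)$&$A^{1/p}m^{-1/p}(\ln C)^{1/p}$
\end{tabular}
\end{center}

For fixed $C$, the rate in $m$ is optimal for every $p$. When no coupling is available, Guermeur's bound grows like $C\ln C$. With Lemma~\ref{lem:poly}, ours grows at most like $\sqrt{C\ln C}$. A sublinear dependence in that case was previously obtained by decomposing the covering numbers \citep{MLG19}.

The case $p=2$ needs an additional argument. Chaining with the optimal entropy bound of Theorem~\ref{thm:ent} only gives $\ell\sqrt{A\ln(C)/m}$, because it pays for $\ln C$ at each of the $\ell$ scales. But the category $c_g(z)$ carries at most $\ln C$ nats of information, and we show that the scales have to share them.

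\section{Conclusions}\label{sec:concl}

The exact cost of replacing the margin Graph dimension with the margin Natarajan dimension is a factor of order $\ln C$. For polynomial dimensions, this determines the worst-case $L_2$ entropy for every $p$, and the worst-case Rademacher complexity for $p\neq2$.

At $p=2$, our two bounds differ by the factor $1+\ln\min\{\ell,\ln C\}$. We do not know whether the product $\ln(C)\ln(5\gamma/\eps)$ arising from \eqref{eq:newL2} can be turned into a sum. Our lower bounds use coupled outputs and leave open the case of product classes. Finally, the problem of \citet{AK24} is not settled here for other aggregation rules, such as the median.

\appendix

\section{Proofs of the Basic Results on the $\gamma$-$\Psi$-dimensions}

\subsection{Shared Technical Lemmas}

A \emph{system} on $[n]$ is a set of pairs $(U,V)$ of disjoint subsets of $[n]$, that is, a partial concept class. It shatters $J\subset[n]$ if for every $T\subset J$, one of its pairs satisfies $T\subset V$ and $J\setminus T\subset U$. Its dimension is the largest size of a shattered set.

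The first lemma is a moment form of the net theorem for partial classes \citep{BCT25}. We prove it in order to have explicit constants.

\begin{lemma}\label{lem:net}
Consider a system on $[n]$ that contains $([n],\emptyset)$ and has dimension at most $d$. Let $i_1,i_2,\dots$ be independent and uniform on $[n]$. Let $\xi_u$ be the maximum of $|V|/n$ over the pairs with $i_1,\dots,i_u\in U$.
\begin{enumerate}
\item[(a)] If $d\in\mathbb N^*$, then $\Prob(\xi_{30d}\geq\frac15)\leq\frac45$ and $\Prob(\xi_{80d}\geq\frac1{10})\leq\frac25$.
\item[(b)] If $d$ is a real number in $(0,u]$, then $\E\xi_u\leq11\frac du\ln\frac{eu}d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u\geq d\geq1$ and $k\geq1$ be integers. Call $T\subset[u+k]$ realized if some pair has $i_t\in V$ for $t\in T$ and $i_t\in U$ for $t\in[u+k]\setminus T$. Two positions carrying the same index are never separated by a realized set. So if the realized sets shatter a set of positions, the indices at these positions are distinct and form a set shattered by the system. By the Sauer--Shelah lemma, at most $(e(u+k)/d)^d$ sets are realized.

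Given $i_1,\dots,i_u$, the set $\{u+1,\dots,u+k\}$ is realized with probability at least $\xi_u^k$. All sets of size $k$ have the same unconditional probability of being realized. Hence
\begin{equation}\label{eq:moment}
\binom{u+k}{k}\E\xi_u^k\leq\Big(\frac{e(u+k)}d\Big)^d.
\end{equation}
For (a), take $k=7d$ and $k=8d$ respectively. By Markov's inequality and $\binom{ad}{bd}\geq\binom ab^d$, the two probabilities are at most the $d$-th powers of
\[
37e\,5^7\Big/\binom{37}7<0.77\qquad\text{and}\qquad88e\,10^8\Big/\binom{88}8<0.38.
\]
For (b), if the dimension is $0$ then every $V$ is empty. Otherwise, since the bound increases with $d$ on $(0,u]$, we may take $d$ equal to the dimension. Let $k=\lceil d\ln(eu/d)\rceil$, so that $k\leq u$ and $k\leq2d\ln(eu/d)$. Jensen's inequality, \eqref{eq:moment} and $\binom{u+k}k\geq(u/k)^k$ give $\E\xi_u\leq\frac ku(2eu/d)^{d/k}\leq2ek/u$.
\end{proof}

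\begin{lemma}\label{lem:match}
Let $(w_S)_{S\subset[n]}$ be words of length $n$ over $Q$ letters, and let $i_1,\dots,i_u$ be independent and uniform on $[n]$. Say that $S$ is matched if there is $S'$ with $|S\setminus S'|\geq n/5$ such that $w_S$ and $w_{S'}$ agree at $i_1,\dots,i_u$. If every $S$ is matched with probability at most $4/5$, then $n\leq3.6\,u\log_2Q+9$.
\end{lemma}

\begin{proof}
Some choice of the indices leaves at least $2^n/5$ sets unmatched. At least $2^n/(5Q^u)$ of them have the same letters at these indices. Any two of the latter satisfy $|S\setminus S'|<n/5$ and $|S'\setminus S|<n/5$, so $|S\triangle S'|\leq2r$ with $r=\lfloor n/5\rfloor$.

The theorem of \citet{Kle66} states that a family of subsets of $[n]$ whose symmetric differences have size at most $2r<n$ has at most $\sum_{j\leq r}\binom nj$ members. The binary entropy of $1/5$ is below $0.722$, so this sum is at most $2^{0.722n}$. Thus $0.278\,n\leq u\log_2Q+\log_25$.
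\end{proof}

\begin{lemma}\label{lem:words}
For each $S\subset[n]$, let $w_S\in\{0,\dots,k\}^n$ have support $S$. Call $J\subset[n]$ anchored if, for some $c\in[k]^J$, every element of $\prod_{i\in J}\{0,c_i\}$ is the restriction of some $w_S$. If $d$ is the largest size of an anchored set, then $n\leq120\,d\log_2(k+1)$.
\end{lemma}

\begin{proof}
Assume $n\geq1$. Singletons are anchored, so $d\geq1$. Fix $S$ and consider the system of the pairs
\[
U_{S'}=\{i:w_{S'}(i)=w_S(i)\},\qquad V_{S'}=S\setminus S'\qquad(S'\subset[n]).
\]
These two sets are disjoint, and $S'=S$ gives $([n],\emptyset)$. A shattered set lies in $S$ and is anchored with $c_i=w_S(i)$, so the dimension is at most $d$. Take $u=30d$. If $S$ is matched then $\xi_u\geq1/5$, which has probability at most $4/5$ by Lemma~\ref{lem:net}(a). Lemma~\ref{lem:match} gives $n\leq108\,d\log_2(k+1)+9$, and the claim follows.
\end{proof}

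\subsection{Margin Graph Dimension}

\begin{proof}[Proof of Proposition~\ref{prop:squash}]
Let $z=(x,y)$. If $\rho_g(z)\geq0$, then $\rho_g(x,c_g(z))=-\rho_g(z)$. Otherwise $c_g(z)$ has the highest score and $\rho_g(x,c_g(z))\geq0$. Therefore
\begin{equation}\label{eq:facts}
\begin{aligned}
\rho_{g,\gamma}(z)>0&\ \Longrightarrow\ \rho_g(z)\geq\rho_{g,\gamma}(z),\\
\rho_{g,\gamma}(z)<\gamma&\ \Longrightarrow\ \rho_g(x,c_g(z))\geq-\rho_{g,\gamma}(z).
\end{aligned}
\end{equation}
A witness $b$ to an $\eps$-shattering by $\rg$ has its entries in $[\eps,\gamma-\eps]$. By \eqref{eq:facts}, it also witnesses \eqref{eq:shatter}, with $c_i=c_g(z_i)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:comp}]
Let $z_1,\dots,z_n$ be $\eps$-G-shattered. At position $i$, number the categories other than $y_i$ from $1$ to $C-1$. For each $S$, choose $g$ and $(c_i)$ satisfying \eqref{eq:shatter}. Let $w_S(i)$ be the number of $c_i$ if $i\in S$, and $0$ otherwise. The points indexed by an anchored set are $\eps$-N-shattered, with the same $b_i$. Apply Lemma~\ref{lem:words} with $k=C-1$.
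\end{proof}

\subsection{Extremal Classes}\label{app:blocks}

To a pair of functions $\varphi:\mathcal X\to[0,\gamma]$ and $\chi:\mathcal X\to\{2,\dots,C\}$, associate $g$ defined by
\[
g_1(x)=1,\qquad g_{\chi(x)}(x)=1-2\varphi(x),\qquad g_k(x)=-1\ \text{ for the other }k.
\]
Then $\rho_g(x,1)=\varphi(x)$, $\rho_g(x,\chi(x))=-\varphi(x)$, and the other margins equal $-1$. For a class of such functions, an $\eps$-N-shattered set has $y_i=1$ and $b_i\leq1-\eps$. The two conditions in \eqref{eq:shatter} then read
\begin{equation}\label{eq:highlow}
\varphi(x_i)\geq b_i+\eps\quad(i\notin S),\qquad\varphi(x_i)\leq b_i-\eps\ \text{ and }\ \chi(x_i)=c_i\quad(i\in S).
\end{equation}

Let $q=\lfloor\log_2(C-1)\rfloor\geq\frac12\ln C$. A \emph{block of amplitude} $a\leq\gamma/2$ is a set of $q$ points. On it, $\varphi$ is an arbitrary element of $\{0,2a\}^q$, and $\chi$ is a constant that encodes this element injectively. On a disjoint union of blocks, the choices are made independently.

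An $\eps$-N-shattered set contains no point of a block with $a<\eps$. It contains at most one point of any other block. Indeed, if $x_i$ and $x_j$ are in the same block, the condition $\chi(x_i)=c_i$ determines $\varphi(x_j)$, so \eqref{eq:highlow} cannot hold for both $S=\{i\}$ and $S=\{i,j\}$. Thus
\begin{equation}\label{eq:blocks}
d_N(\eps)\leq\text{number of blocks of amplitude at least }\eps.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:comp}]
Take $\gamma=1$ and $d$ blocks of amplitude $\eps$. With $b_i=\eps$, the $qd$ points $(x,1)$ are $\eps$-G-shattered. One point per block is $\eps$-N-shattered, with $c_i$ the code of the zero vector. By \eqref{eq:blocks}, $d_N(\eps)=d$.
\end{proof}

\section{Proofs of the Combinatorial Results}

\begin{proof}[Proof of Corollary~\ref{cor:comb}]
Substituting Theorem~\ref{thm:comp} into \eqref{eq:oldG} gives \eqref{eq:newL2}. For a class $\F$ bounded by $1$ and $t\in(0,1]$, Inequality (1.4) in \citet{RV06} implies
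\[
\ln\M_\infty(t,\F,n)\leq K_a\,\fat{(\kappa at)}(\F)\,\ln^{1+a}(2n/t).
\]
Apply it to $\rg/\gamma$ with $t=\eps/\gamma$, then use Proposition~\ref{prop:squash} and Theorem~\ref{thm:comp}.
\end{proof}

\begin{lemma}[After \citealp{RV06}]\label{lem:RV}
If $\fat{\eps}(\F)\leq B\eps^{-p}$ for all $\eps>0$, then $\ln\M_s(\eps,\F,n)\leq K_{p,s}B\eps^{-p}$ for all $\eps>0$, $n\geq1$ and $s\in[1,\infty)$.
\end{lemma}

\begin{proof}
We use Theorem 1.3 of \citet{RV06} and its $L_s$ version, stated just after it. If the fat-shattering dimension $v$ of a class satisfies $v(a\eps)\leq v(\eps)/2$ for some $a>1$ and all $\eps>0$, then its packing numbers satisfy $\ln\M_s(\eps)\leq K_{a,s}\,v(\kappa_s\eps)$.

To obtain this regularity, adjoin $\mathbb N^*$ to the domain and extend each $f\in\F$ in all the ways satisfying $|f(j)|\leq(B/j)^{1/p}$. This adds $\lfloor B\eps^{-p}\rfloor$ to the $\eps$-dimension and does not decrease the packing numbers. The new dimension lies between $\lfloor B\eps^{-p}\rfloor$ and $2\lfloor B\eps^{-p}\rfloor$, so $a=4^{1/p}$ is suitable.
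\end{proof}

We also need the Gilbert--Varshamov bound. By Hoeffding's inequality, a maximal subset of $\{0,1\}^n$ with Hamming distances at least $n/4$ has at least $e^{n/8}$ elements. Hence
\begin{equation}\label{eq:GV}
\F\ \text{$\eps$-shatters $n$ points}\quad\Longrightarrow\quad\ln\M_2(\eps,\F,n)\geq n/8.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
By Proposition~\ref{prop:squash} and Theorem~\ref{thm:comp}, Lemma~\ref{lem:RV} applies to $\rg$ with $B=120A\log_2C$. For the lower bound, take $\lfloor A\eps^{-p}\rfloor$ blocks of amplitude $\eps$. Hypothesis~\ref{hyp} holds by \eqref{eq:blocks}. There are at least $\frac14A\ln(C)\eps^{-p}$ points, and $\rg$ $\eps$-shatters them. Apply \eqref{eq:GV}.
\end{proof}

\section{Proofs of the Structural Results}

A sequence that is shattered with a positive margin has no repeated point. We use this without further mention.

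\subsection{Fat-shattering and Margin Graph Dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:struct}(i)]
Let $t_1,\dots,t_n$ be $\eps$-shattered by the maxima, with witness $b$. For each $S$, choose $(f_j)$ whose maximum at $t_i$ is at least $b_i+\eps$ for $i\in S$ and at most $b_i-\eps$ for $i\notin S$. Let $w_S(i)$ be an index attaining the maximum if $i\in S$, and $0$ otherwise. If $J$ is anchored with vector $c$, then $\F_j$ $\eps$-shatters $\{t_i:i\in J,\ c_i=j\}$. So $|J|\leq\sum_j\fat{\eps}(\F_j)$, and Lemma~\ref{lem:words} concludes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struct}(ii)]
The first inequality follows from $\rho_g(x,y)\leq-\rho_g(x,c)$ for $c\neq y$. Let $D=\sum_k\fat{\eps'}(\G_k)$, assumed finite, and let $\rho_\G$ $\eps$-shatter $z_1,\dots,z_n$ with witness $b$, where $n\geq1$. For each $S$, choose $g^S$ whose margin at $z_i$ is at most $b_i-\eps$ for $i\in S$ and at least $b_i+\eps$ otherwise. Set $\eta=2(\eps-\eps')$ and
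\[
a_S(i)=g^S_{y_i}(x_i),\qquad v_S(i)=\max_{k\neq y_i}g^S_k(x_i),
\]
\[
w_S(i)=\Big(c_{g^S}(z_i),\Big\lfloor\frac{a_S(i)+M}\eta\Big\rfloor,\Big\lfloor\frac{v_S(i)+M}\eta\Big\rfloor\Big).
\]
These words use at most $Q=C(1+2M/\eta)^2$ letters. Fix $S$. For each $S'$, let $U_{S'}$ be the set where $w_{S'}$ and $w_S$ agree, and let
\[
V^1_{S'}=\{i:a_{S'}(i)\geq a_S(i)+2\eps\},\qquad V^2_{S'}=\{i:v_{S'}(i)\leq v_S(i)-2\eps\}.
\]
Both sets are disjoint from $U_{S'}$ because $\eta<2\eps$. On $S\setminus S'$ we have $(a_{S'}-a_S)+(v_S-v_{S'})\geq4\eps$, so
\begin{equation}\label{eq:union}
S\setminus S'\subset V^1_{S'}\cup V^2_{S'}.
\end{equation}

The two systems $\{(U_{S'},V^1_{S'})\}$ and $\{(U_{S'},V^2_{S'})\}$ contain $([n],\emptyset)$. We check that they have dimension at most $D$. For the first, split a shattered set according to $k=y_i$. The value $g_k^{S'}(x_i)$ is below $a_S(i)+\eta$ on $U_{S'}$ and at least $a_S(i)+2\eps$ on $V^1_{S'}$. The gap is $2\eps'$, so $\G_k$ $\eps'$-shatters the $k$-th part. For the second, split according to $k=c_{g^S}(z_i)$. On $U_{S'}$, $g_k^{S'}(x_i)=v_{S'}(i)>v_S(i)-\eta$. On $V^2_{S'}$, $g_k^{S'}(x_i)\leq v_{S'}(i)\leq v_S(i)-2\eps$. The same conclusion follows.

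Taking $S=[n]$ and $S'=\emptyset$ in \eqref{eq:union} shows that $D\geq1$. Let $u=80D$. By \eqref{eq:union}, if $S$ is matched then $\xi_u\geq1/10$ for one of its two systems. This has probability at most $4/5$ by Lemma~\ref{lem:net}(a). Lemma~\ref{lem:match} gives $n\leq288D\log_2Q+9\leq300D\log_2Q$.
\end{proof}

\subsection{Margin Natarajan Dimension}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $z_1,\dots,z_n$ be $\eps$-N-shattered with categories $c_i$. Define functions on $[n]$ by $a_g(i)=g_{y_i}(x_i)$ and $v_g(i)=g_{c_i}(x_i)$. We have
\[
\rho_g(x_i,y_i)\leq\tfrac12(a_g(i)-v_g(i))\leq-\rho_g(x_i,c_i),
\]
so the functions $\frac12(a_g-v_g)$ $\eps$-shatter $[n]$.

Splitting a shattered set by category shows that the classes $\{a_g\}$ and $\{v_g\}$ have $t$-dimension at most $CA_0t^{-p}$ for all $t>0$. By Lemma~\ref{lem:RV}, each can be partitioned into at most $\exp(K_pCA_0\eps^{-p})$ cells of $L_2$ diameter at most $\eps/2$. An $\eps$-separated family of functions $\frac12(a_g-v_g)$ uses each pair of cells at most once. By \eqref{eq:GV}, $n/8\leq2K_pCA_0\eps^{-p}$.
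\end{proof}

\section{Proofs of the Guaranteed Risks}

\subsection{Indicator Margin Loss}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
In our notation, Theorem 2.1 of \citet{Zou26} states that a system of dimension $d$ on $[n]$ satisfies
\[
\E_\sigma\max_{(U,V)}\big(|\{i\in U:\sigma_i=1\}|+|\{i\in V:\sigma_i=-1\}|\big)\leq\frac n2+K\sqrt{dn}.
\]
A uniform balanced sign vector is obtained from $\sigma$ by flipping $\frac12|\sum_i\sigma_i|$ of the majority signs at random. So for even $n$, the inequality holds for balanced signs with an additional term $\sqrt n$.

Let $U_g=\{\rho_g\geq\gamma\}$ and $V_g=\{\rho_g\leq0\}$. On any $2m$ points, these pairs form a system of dimension at most $\fat{(\gamma/2)}(\rg)\leq d:=120\log_2(C)d_N(\gamma/2)$. With $P_m$ the empirical measure, the quantity to bound is $\sup_g(P(V_g)+P_m(U_g)-1)$. Its expectation does not decrease when $P$ is replaced with the empirical measure of a ghost sample. The $2m$ points are exchangeable, so the balanced inequality bounds this expectation by $K\sqrt{(d+1)/m}$. McDiarmid's inequality completes the proof.
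\end{proof}

\subsection{Upper Bound on the Rademacher Complexity for $p\neq2$}

The truncated entropy integral \citep{SST10} gives, for $\alpha\in[0,\gamma]$,
\[
R_m(\rg)\leq4\alpha+\frac{12}{\sqrt m}\int_\alpha^\gamma\sqrt{\ln\M_2(\eps,\rg,m)}\,d\eps.
\]
Insert Theorem~\ref{thm:ent}. Take $\alpha=0$ if $p<2$, and $\alpha=(A\ln(C)/m)^{1/p}=\gamma\tau^{-1/p}$ if $p>2$. In both cases the right-hand side is at most $K_p\Phi$. \qed

\subsection{Upper Bound on the Rademacher Complexity for $p=2$}

The proof borrows three ideas. Step 1 conditions on a random sample, as in \citet{Hau95}. Step 2 uses a telescoping sum of entropies like the one in the converse theorem of \citet{ABELS96}. Step 3 is chaining with mutual information \citep{AAV18,Liu25}. Entropy $H$ and mutual information $I$ are in nats, and all the variables they are applied to take finitely many values.

\paragraph{Notation.}
Fix $z_1,\dots,z_m$ and let $f_g=(\rho_{g,\gamma}(z_i))_{i\in[m]}$. Let $\sigma\mapsto g^\sigma$ be any map from $\{-1,1\}^m$ to $\G$, and let $f=f_{g^\sigma}$ with $\sigma$ uniform. It suffices to bound $\E\langle\sigma,f\rangle$.

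Let $f_*$ be the coordinatewise infimum of the $f_g$ and let $r_0=\min\{\gamma,2\sqrt A\}$. Then $0\leq f_g-f_*\leq r_0$, since otherwise a single point would be N-shattered with a margin larger than $\sqrt A$. Set
\[
\beta=\min\{\ell,\ln C\}\geq1,\qquad\lambda=1+\ln\beta,\qquad J=\lceil\ell\rceil,
\]
and for $0\leq j\leq J+1$,
\[
r_j=4^{-j}r_0,\qquad\eps_j=\frac{r_j}{10\lambda},\qquad u_j=\Big\lceil\frac{4A}{\eps_j^2}\Big\rceil\leq\frac{404\lambda^2A}{r_j^2}.
\]
Define the words $w_g(i)=\big(c_g(z_i),\lfloor(f_g(i)-f_*(i))/\eps_{J+1}\rfloor\big)$. They use at most $Q=C(1+10\lambda4^{J+1})$ letters, and $\ln Q\leq K(\ell+\ln C)$. Let $i_1,i_2,\dots$ be uniform on $[m]$, independent of each other and of $\sigma$. Let
\[
O^u=\big(i_t,w_{g^\sigma}(i_t)\big)_{t\leq u}.
\]
By Theorem~\ref{thm:ent} with $s=4$, the set $\{f_g\}$ has a partition into at most $\exp(Ku_j\ln(C)/\beta)$ cells of $L_4$ diameter at most $\sqrt\beta\,\eps_j$. Let $\Pi_j$ be the cell containing $f$, and let $W_j=(\Pi_j,O^{u_j})$.

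\paragraph{Step 1: prediction.}
We show that
\begin{equation}\label{eq:predict}
\E\|f-\E[f\mid W_j]\|_2^2\leq r_j^2.
\end{equation}
Fix $g\in\G$ and $t=2\eps_jv$ with $v\geq1$. Consider the system of the pairs
\[
U_{g'}=\{i:w_{g'}(i)=w_g(i)\},\qquad V_{g'}=\{i:f_{g'}(i)\geq f_g(i)+t\}\qquad(g'\in\G).
\]
It contains $([m],\emptyset)$, and $f_{g'}<f_g+t/2$ on $U_{g'}$. The indices of a shattered set carry distinct points $z_i$ and satisfy $f_g(i)+t\leq\gamma$. By \eqref{eq:facts}, these points are $(t/4)$-N-shattered, with $b_i=f_g(i)+3t/4$ and $c_i=c_g(z_i)$. The dimension is therefore at most $16A/t^2\leq u_j/v^2$. Lemma~\ref{lem:net}(b) gives $\E\xi_{u_j}\leq11v^{-2}(1+2\ln v)$.

Let $\sigma'$ be a copy of $\sigma$, conditionally independent given $W_j$. Let $i$ be a fresh uniform index and $\Delta=f_{g^{\sigma'}}(i)-f(i)$. Almost surely, $g^\sigma$ and $g^{\sigma'}$ have the same letters at $i_1,\dots,i_{u_j}$ and the same cell. Given $\sigma$, the indices $i_t$ are still independent and uniform, so the bound above applies with $g=g^\sigma$. As $\Delta$ is symmetric,
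\[
\Prob(|\Delta|\geq2\eps_jv)\leq22v^{-2}(1+2\ln v)\quad(v\geq1),\qquad\E\Delta^4\leq\beta^2\eps_j^4.
\]
Truncating $|\Delta|$ at $2\beta\eps_j$ yields
\[
\E\Delta^2\leq4\eps_j^2+176\,\eps_j^2\int_1^\beta\frac{1+2\ln v}v\,dv+\frac{\E\Delta^4}{4\beta^2\eps_j^2}\leq181\lambda^2\eps_j^2.
\]
The left-hand side of \eqref{eq:predict} equals $\frac12\E\Delta^2$, which proves it.

\paragraph{Step 2: sharing the information between the scales.}
For $j\geq1$, let $R_j^*$ be the infimum of $I(\sigma;\hat f)$ over the finitely-valued random vectors $\hat f$ with $\E\|f-\hat f\|_2^2\leq r_j^2$. For $1\leq j\leq J+1$, choose such a vector $\hat f_j$ with $I(\sigma;\hat f_j)\leq R_j^*+1$. Take these vectors conditionally independent given $\sigma$, of each other and of the indices $i_t$. Put
\[
\hat f_0=f_*,\qquad F_j=(\hat f_0,\dots,\hat f_j),\qquad T_j=I(\sigma;F_j).
\]
Then $T_0=0$, and conditional independence gives
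\begin{equation}\label{eq:T}
T_j\leq T_{j-1}+R_j^*+1.
\end{equation}

Let $h(u,j)=H(O^u\mid F_j)/u$. This quantity lies in $[\ln m,\ln m+\ln Q]$ and is nonincreasing in $j$. It is also nonincreasing in $u$: given $F_j$ the observations are exchangeable, so the terms of the chain rule are nonincreasing. Hence $h_j=h(u_j,j)$ is nonincreasing, and
\begin{equation}\label{eq:budget}
\sum_{j=2}^{J+1}(h_{j-2}-h_j)\leq2\ln Q.
\end{equation}

Let $2\leq j\leq J+1$ and $\bar f=\E[f\mid W_j]$. By \eqref{eq:predict}, $\E\|\hat f_j-\bar f\|_2^2\leq4r_j^2$. Draw $\tilde f$ from the conditional law of $\bar f$ given $\hat f_j$, independently of $\sigma$ given $\hat f_j$. The pairs $(\hat f_j,\tilde f)$ and $(\hat f_j,\bar f)$ have the same law, so $\E\|f-\tilde f\|_2^2\leq9r_j^2\leq r_{j-1}^2$. By data processing,
\[
R_{j-1}^*\leq I(\sigma;\tilde f)\leq I(\hat f_j;\tilde f)=I(\hat f_j;\bar f)\leq I(F_j;W_j)\leq H(\Pi_j)+I(F_j;O^{u_j}).
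\]
Since $F_{j-2}$ and $O^{u_j}$ are independent given $\sigma$,
\[
I(F_j;O^{u_j})=I(F_{j-2};O^{u_j})+u_j\big(h(u_j,j-2)-h_j\big)\leq T_{j-2}+u_j(h_{j-2}-h_j).
\]
Together with \eqref{eq:T}, this gives
\[
T_{j-1}\leq2T_{j-2}+u_j\Big(K\frac{\ln C}\beta+h_{j-2}-h_j\Big).
\]
Multiply by $r_{j-1}^2=r_{j-2}^2/16=16r_j^2$ and sum over $2\leq j\leq J+1$. Using \eqref{eq:budget} and $\ell\ln(C)/\beta=\max\{\ell,\ln C\}$, we obtain
\begin{equation}\label{eq:energy}
\frac78\sum_{j=1}^Jr_j^2T_j\leq K\lambda^2A\Big(\frac{J\ln C}\beta+\ln Q\Big)\leq K\lambda^2A(\ell+\ln C).
\end{equation}

\paragraph{Step 3: chaining.}
For fixed $y\in\mathbb R^m$ and $\theta>0$, $\E\exp(\theta m\langle\sigma,y\rangle-\theta^2m\|y\|_2^2/2)\leq1$. For a random vector $Y$, the Donsker--Varadhan inequality thus gives
\[
\theta m\,\E\langle\sigma,Y\rangle-\tfrac12\theta^2m\,\E\|Y\|_2^2\leq I(\sigma;Y).
\]
Optimizing in $\theta$, $\E\langle\sigma,Y\rangle\leq(2I(\sigma;Y)\,\E\|Y\|_2^2/m)^{1/2}$.

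Apply this to $Y=\hat f_j-\hat f_{j-1}$, for which $\E\|Y\|_2^2\leq25r_j^2$ and $I(\sigma;Y)\leq T_j$. Moreover, $\E\langle\sigma,\hat f_0\rangle=0$ and $\E\langle\sigma,f-\hat f_J\rangle\leq r_J\leq\gamma\tau^{-1/2}\leq\Phi$. By the Cauchy--Schwarz inequality and \eqref{eq:energy},
\[
\E\langle\sigma,f\rangle\leq\Phi+5\sum_{j=1}^Jr_j\sqrt{\frac{2T_j}m}\leq\Phi+K\lambda\sqrt{\frac{JA(\ell+\ln C)}m}\leq K\lambda\Phi.
\]
This completes the proof of Theorem~\ref{thm:rad}(i). \qed

\subsection{Lower Bounds on the Rademacher Complexity}

We use the classes of Appendix~\ref{app:blocks}, with $P$ supported on the points $(x,1)$. For a set $E$ of mass $w$, let $Y$ be the sum of the $\sigma_i$ over the sample points in $E$, and let $v=mw$. Then $\E Y^2=v$ and $\E Y^4\leq v+3v^2$, so H\"older's inequality gives $\E|Y|\geq\frac12\min\{v,\sqrt v\}$. Suppose that $\varphi$ contains a term $\pm a$ whose sign is chosen freely on each of $N$ disjoint sets of mass $\mu/N$. This term contributes at least
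\begin{equation}\label{eq:contrib}
\frac a2\min\Big\{\mu,\sqrt{\mu N/m}\Big\}
\end{equation}
to $R_m(\rg)$. The contributions of independently chosen terms add up, and fixed terms contribute nothing.

\paragraph{First case: $p\neq2$.}
Take $\lfloor Aa^{-p}\rfloor$ blocks of amplitude $a\leq\gamma/2$, with $P$ uniform. Hypothesis~\ref{hyp} holds by \eqref{eq:blocks}, and there are $N\geq\frac14A\ln(C)a^{-p}$ points. For $p<2$, choose $a=\gamma/2$, so that $N/m\geq1/(4\tau)$. For $p>2$, choose $a=\gamma\tau^{-1/p}/2$, so that $N/m\geq1/4$. In both cases \eqref{eq:contrib} is at least $\Phi/8$.

\paragraph{Second case: $p=2$.}
Let now $J=1+\lfloor\log_8\tau\rfloor$ and $a_j=2^{-j}\gamma$. Then $J\geq\kappa\ell$ and $J4^J\leq8\tau$. We give two classes.

For the first, take $\lfloor A/(2a_j^2)\rfloor$ blocks of amplitude $a_j$ for each $j\in[J]$, and spread the mass $1/J$ uniformly over their $N_j\geq A\ln(C)/(8a_j^2)$ points. By \eqref{eq:blocks}, $d_N(\eps)\leq\sum_{a_j\geq\eps}A/(2a_j^2)\leq A/\eps^2$. Both $a_j/J$ and $a_j\sqrt{N_j/(mJ)}$ are at least $\gamma/\sqrt{8\tau J}$. Summing \eqref{eq:contrib} over $j$ gives
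\[
R_m(\rg)\geq\frac\gamma2\sqrt{\frac J{8\tau}}\geq\kappa\sqrt{\frac{A\ell\ln C}m}.
\]

For the second, let $n_j=4^j\lfloor A/\gamma^2\rfloor$. Take $n_J$ points with $P$ uniform, and nested partitions into $n_j$ equal cells for $0\leq j\leq J$. Let $\chi=2$ and
\[
\varphi=\frac\gamma2+\frac12\sum_{j=1}^Ja_js_j,
\]
where $s_j$ is any sign function that is constant on the cells of level $j$. By \eqref{eq:highlow}, $d_N(\eps)$ is at most the $\eps$-dimension of the functions $\varphi$, which is $0$ for $\eps>\gamma/2$.

For $\eps\leq\gamma/2$, let $j$ be the first level with $a_j\leq2\eps$, or $j=J$ if there is none. Then $a_j\geq\eps$. Two points of the same cell of level $j$ always satisfy $|\varphi(x)-\varphi(x')|<2\eps$, so they are not $\eps$-shattered. Hence $d_N(\eps)\leq n_j\leq A/a_j^2\leq A/\eps^2$. Finally, $n_j\leq8m$ and $a_j^2n_j\geq A/2$ for all $j\leq J$, so \eqref{eq:contrib} gives
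\[
R_m(\rg)\geq\frac J{16}\sqrt{\frac Am}\geq\kappa\,\ell\sqrt{\frac Am}.
\]
The larger of the two lower bounds is at least $\kappa\Phi$. This proves Theorem~\ref{thm:rad}(ii). \qed

\end{document}
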